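\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\bl}{\bar\lambda}

\begin{document}

\title{Spectral gradient methods with noisy gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The spectral gradient methods of Dai, Huang and Liu use a convex combination of the long and the short Barzilai-Borwein (BB) stepsizes. With exact gradients, all of them converge on strictly convex quadratics. We show that they split into three classes when the gradients carry independent noise and the dimension $n$ is large. With a fixed positive weight on the short stepsize, or a uniformly random weight, the method freezes at a non-optimal point. The long stepsize, without any modification, turns itself into a Robbins-Monro schedule. For $1\ll k\ll n$, its squared gradient norm is asymptotic to an explicit multiple of $1/k$, within a factor of two of the best tuned schedule $1/(\theta k)$. The adaptive truncated cyclic rule follows the same law for $k\ll\sqrt n$ and, for Gaussian white noise, then stays at the level $n^{-1/2}$. In the limit $n\to\infty$, a member of the family converges if and only if the running mean of its weights on the long stepsize has upper limit one.
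\end{abstract}

\section{Introduction}
Consider the minimization of the quadratic function
\begin{equation}\label{quad}
f(x)=\tfrac12x^TAx-b^Tx,
\end{equation}
where $A\in\mathbb{R}^{n\times n}$ is symmetric positive definite. Write $g_k=\nabla f(x_k)$. For the gradient iteration $x_{k+1}=x_k-\alpha_kg_k$, Barzilai and Borwein \cite{BB} introduced the long and the short stepsizes
\begin{equation}\label{bb}
\alpha_k^{BB1}=\frac{s_{k-1}^Ts_{k-1}}{s_{k-1}^Ty_{k-1}},\qquad
\alpha_k^{BB2}=\frac{s_{k-1}^Ty_{k-1}}{y_{k-1}^Ty_{k-1}},
\end{equation}
where $s_{k-1}=x_k-x_{k-1}$ and $y_{k-1}=g_k-g_{k-1}$. By the BB method we mean the iteration with the long stepsize.

Dai, Huang and Liu \cite{DHL} joined the two stepsizes by the family
\begin{equation}\label{fam}
\alpha_k=\gamma_k\alpha_k^{BB1}+(1-\gamma_k)\alpha_k^{BB2},\qquad \gamma_k\in[0,1],
\end{equation}
which also contains their geometric mean $\alpha_k^P$. They studied a fixed $\gamma_k$, a random $\gamma_k$ (RAND), and the adaptive truncated cyclic rule (ATC)
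\begin{equation}\label{atc}
\alpha_k=\min\{\max\{\alpha_{k-1},\alpha_k^{BB2}\},\alpha_k^{BB1}\}.
\end{equation}
Their rules ATC1, ATC2 and ATC3 restart \eqref{atc} with $\alpha_k^{BB1}$, $\alpha_k^{BB2}$ and $\alpha_k^P$, respectively, whenever $k$ is a multiple of a given $m\ge2$. For RAND we take the $\gamma_k$ to be independent and uniform on $(0,1)$.

With exact gradients, convergence does not depend on this choice. Raydan \cite{Raydan} proved convergence of the BB method for \eqref{quad}, Dai and Liao \cite{DL} showed that it is $R$-linear, and the same holds for the whole family \cite{DHL}. The two ends of the family are even conjugate under $g\mapsto A^{1/2}g$. Yang and Yuan \cite{YY} recently showed that both have the sharp worst-case factor $(\kappa-1)/(\kappa+1)$, where $\kappa$ is the condition number of $A$.

We ask which members of the family still converge when the gradients are noisy. Suppose that only $\tilde g_k=g_k+\xi_k$ is observed, where the $\xi_k$ are independent and $\E\|\xi_k\|^2=1$. The formulae \eqref{bb} and \eqref{fam} are used as they stand, with
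\begin{equation}\label{noisy}
x_{k+1}=x_k-\alpha_k\tilde g_k,\qquad y_{k-1}=\tilde g_k-\tilde g_{k-1}.
\end{equation}
One would expect every member to fail, since $y_{k-1}$ is almost pure noise once the steps are short. Indeed, stochastic BB methods usually alter the formulae or reduce the noise. Tan et al.\ \cite{Tan} average gradients over epochs and fit the stepsizes to a prescribed decay. De et al.\ \cite{De} enlarge the batches, Li et al.\ \cite{LWG} rely on variance reduction, and Jin et al.\ \cite{Jin} stabilize the quotient. We know of no analysis of the unmodified family under noise of constant size.

We prove that in high dimension the answer depends sharply on $\gamma_k$. Let $k$ and $n$ tend to infinity with $k=o(n)$.
\begin{itemize}
\item For fixed $\gamma_k<1$, and for $\alpha_k^P$, RAND, ATC2 and ATC3, the stepsizes decay geometrically and $\|g_k\|^2$ tends to a positive limit.
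\item For the BB method, $k\alpha_k$ and $k\|g_k\|^2$ tend to explicit positive constants. The second one is at most twice the constant of the best Robbins-Monro schedule $1/(\theta k)$ \cite{RM,Chung}, whose tuning requires the smallest eigenvalue. If $A$ is a multiple of the identity, it is the golden ratio.
\item For ATC and ATC1, the same two limits hold when $k=o(\sqrt n)$. For Gaussian white noise and $k\ge\sqrt n$, $\|g_k\|^2$ has the exact order $n^{-1/2}$.
\end{itemize}
No condition is placed on the first stepsize, and the initial gradient may exceed the noise by any fixed factor. These results concern the last iterate. Averaging of iterates \cite{PJ} is a different mechanism, which gives a smaller constant.

Several ideas below have precedents. The rule \eqref{atc} shortens the step exactly when $\tilde g_k^T\tilde g_{k-1}<0$. This is the test of Kesten \cite{Kesten,DJ}, whose reductions, however, are prescribed in advance. Plakhov and Cruz \cite{PC} showed that multiplicative updates based on this test can freeze near a solution. Deterministic high-dimensional limits for other adaptive stepsizes were studied by Collins-Woodfin et al.\ \cite{High}. Our proof of the exact rate leads to a selection-mutation system of Kingman's type \cite{Kingman}, which we treat by the relative entropy argument of mirror descent \cite{BT}.

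The rest of the paper has four parts. Section 2 derives the recursion followed by the family as $n\to\infty$. Section 3 analyzes this recursion and then the $n$-dimensional iteration. Section 4 applies the results to the rules of \cite{DHL}, and Section 5 concludes.

\section{High-dimensional limit of the family \eqref{fam}}
In this section, we describe the noise and compute the limits of the two BB stepsizes.

We consider a sequence of problems indexed by $n$, with deterministic starting points and a fixed $\alpha_1>0$. The following is assumed throughout.
\begin{itemize}
\item[(i)] The eigenvalues of $A$ lie in a fixed interval $[\ell,L]$ with $\ell>0$.
\item[(ii)] The $\xi_k$ are independent and identically distributed, with mean zero and covariance $\Sigma$. For some constant $C_0$ and all symmetric $B$,
\[
\tr\Sigma=1,\qquad \|\Sigma\|\le C_0/n,\qquad \operatorname{Var}(\xi_k^TB\xi_k)\le C_0\|B\|^2/n.
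\]
\item[(iii)] There are finite measures $\nu$ and $\mu_1$ on $[\ell,L]$ such that, for all continuous $\varphi$,
\[
\tr(\varphi(A)\Sigma)\to\int\varphi\,d\nu,\qquad g_1^T\varphi(A)g_1\to\int\varphi\,d\mu_1 .
\]
\end{itemize}
The condition $\tr\Sigma=1$ only fixes the unit of the gradients and makes $\nu$ a probability measure. Condition (iii) holds along subsequences whenever $\|g_1\|$ is bounded. The basic example is $\xi_k\sim N(0,I/n)$, for which $\nu$ is the limiting eigenvalue distribution. We put
\[
\bl=\int\lambda\,d\nu,\qquad Q_k(\varphi)=g_k^T\varphi(A)g_k,\qquad U_k=\|g_k\|^2 .
\]
If $s_{k-1}^Ty_{k-1}\le0$, we set $\alpha_k=\alpha_{k-1}$. This convention only serves to define the iteration on the whole probability space.

We call a rule \emph{regular} if $\alpha_k=\Psi_k(\alpha_{k-1},\alpha_k^{BB2},\alpha_k^{BB1})$, where the functions $\Psi_k(x,y,z)\in[y,z]$ do not depend on $n$, are homogeneous of degree one, are nondecreasing in $z$, and are locally Lipschitz uniformly in $k$. All rules of \cite{DHL} named above are regular. For RAND, we condition on the sequence $\{\gamma_k\}$, which is independent of the noise.

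Starting from $\beta_1=\alpha_1$ and $\mu_1$, define the \emph{limit recursion}
\begin{align}
\mu_{k+1}&=(1-\beta_k\lambda)^2\mu_k+\beta_k^2\lambda^2\nu,\label{mu}\\
\beta_{k+1}^{BB1}&=\beta_k\frac{1+u_k}{1+v_k},\qquad
\beta_{k+1}^{BB2}=\beta_k\frac{1+v_k}{2+w_k},\label{beta}\\
\beta_{k+1}&=\gamma_{k+1}\beta_{k+1}^{BB1}+(1-\gamma_{k+1})\beta_{k+1}^{BB2},\label{comb}
\end{align}
where
\[
u_k=\int d\mu_k,\quad v_k=\beta_k\int\lambda\,d(\mu_k+\nu),\quad
w_k=2\bl\beta_k+\beta_k^2\int\lambda^2d(\mu_k+\nu).
\]
The Cauchy-Schwarz inequality for $(1,1)$ and $(\beta_k\lambda,1+\beta_k\lambda)$ in $L^2(\mu_k)\oplus L^2(\nu)$ gives $(1+v_k)^2\le(1+u_k)(1+w_k)$. Hence $0<\beta_{k+1}^{BB2}<\beta_{k+1}^{BB1}$. For a regular rule, the weights in \eqref{comb} are determined by $\beta_k=\Psi_k(\beta_{k-1},\beta_k^{BB2},\beta_k^{BB1})$.

\begin{proposition}\label{lln}
For a regular rule, each fixed $k$ and each continuous $\varphi$, we have $\alpha_k\to\beta_k$ and $Q_k(\varphi)\to\int\varphi\,d\mu_k$ in probability as $n\to\infty$.
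\end{proposition}
\begin{proof}
The claim holds for $k=1$. Assume it for $k$. By \eqref{noisy},
\begin{equation}\label{ex1}
g_{k+1}=g_k-\alpha_kA\tilde g_k,\qquad -y_k=\alpha_kA\tilde g_k+\xi_k-\xi_{k+1},
\end{equation}
\begin{equation}\label{ex2}
\frac{\alpha_{k+1}^{BB1}}{\alpha_k}=\frac{\|\tilde g_k\|^2}{-\tilde g_k^Ty_k},\qquad
\frac{\alpha_{k+1}^{BB2}}{\alpha_k}=\frac{-\tilde g_k^Ty_k}{\|y_k\|^2}.
\end{equation}
The vectors $g_k$, $\xi_k$ and $\xi_{k+1}$ are independent. Since $\|\Sigma\|\to0$ and $\|g_k\|$ is bounded in probability, the bilinear form of $\varphi(A)$ on any two of them tends to zero in probability. Also, $\xi_j^T\varphi(A)\xi_j\to\int\varphi\,d\nu$ by (ii) and (iii). Expanding \eqref{ex1}, we get $Q_{k+1}(\varphi)\to\int\varphi\,d\mu_{k+1}$ and
\[
\|\tilde g_k\|^2\to1+u_k,\qquad -\tilde g_k^Ty_k\to1+v_k,\qquad \|y_k\|^2\to2+w_k.
\]
Now \eqref{ex2} and the continuity of $\Psi_{k+1}$ give $\alpha_{k+1}\to\beta_{k+1}$.
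\end{proof}

Formula \eqref{beta} shows how noise breaks the symmetry of the two stepsizes. When the steps are short, the short stepsize is about half of the previous step. The long one compares $u_k$ with $v_k$, and so keeps information about the true gradient.

\section{Convergence analysis}
In this section, we first study the limit recursion and then let $k$ and $n$ grow together. We write $z^+=\max\{z,0\}$. We shall often use the fact that
$z_{j+1}\le(1-t_j)z_j+t_jz^*+e_j$, with $t_j\in[0,1]$ and $e_j\ge0$, implies
\begin{equation}\label{rec}
z_k-z^*\le(z_T-z^*)^+\exp\Big(-\sum_{j=T}^{k-1}t_j\Big)+\sum_{j=T}^{k-1}e_j .
\end{equation}

\subsection{Limit case}
Here $\{\gamma_k\}$ is an arbitrary sequence in $[0,1]$. The first lemma shows that long steps cannot sustain themselves by amplifying the noise.

\begin{lemma}\label{zero}
Every solution of \eqref{mu}--\eqref{comb} satisfies $\beta_k\to0$.
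\end{lemma}
\begin{proof}
Since $\beta_{k+1}\le\beta_{k+1}^{BB1}$, we have
\begin{equation}\label{inv}
\frac{1+u_k}{\beta_{k+1}}\ge\frac1{\beta_k}+\bl+\int\lambda\,d\mu_k .
\end{equation}
In particular, $t:=\liminf1/\beta_k\ge\ell$. Suppose that $t<\infty$. Let $\eta=\ell/10$ and choose $T$ such that $1/\beta_k\ge t-\eta$ for $k\ge T$. For these $k$, \eqref{inv} gives
\begin{equation}\label{inv2}
(1+u_k)\Big(\frac1{\beta_{k+1}}-t-\eta\Big)\ge\bl-2\eta-\int(t+\eta-\lambda)^+d\mu_k .
\end{equation}
On $J=[\ell,t+\eta]$ we have $\beta_k\lambda\le11/9$. The function $\sigma(\lambda)=\lambda/(2(t-\eta)-\lambda)$ satisfies $\sigma\ge\beta_k\lambda/(2-\beta_k\lambda)$ there, which means $(1-\beta_k\lambda)^2\sigma+\beta_k^2\lambda^2\le\sigma$. By \eqref{mu} and induction,
\[
\mu_k\le\prod_{j=T}^{k-1}(1-\beta_j\lambda)^2\,\mu_T+\sigma\nu\qquad\text{on }J.
\]
Every factor is at most one, and $\beta_j\lambda\in[\ell/(t+\eta),11/9]$ on $J$ for infinitely many $j$. Thus the product tends to zero uniformly on $J$. Moreover,
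\[
(t+\eta-\lambda)\sigma(\lambda)\le\frac{t+\eta}{2(t-\eta)}\lambda\le\frac{11}{18}\lambda\qquad\text{on }J.
\]
So the right-hand side of \eqref{inv2} has lower limit at least $\frac7{18}\bl-\frac15\ell>0$. Then $1/\beta_k>t+\eta$ for all large $k$, which contradicts the definition of $t$.
\end{proof}

\begin{theorem}\label{dich}
The limit $u_\infty=\lim u_k$ exists and is finite. Moreover,
\[
u_\infty=0\iff\sum_k\beta_k=\infty\iff\limsup_{k\to\infty}\frac1k\sum_{j=2}^k\gamma_j=1 .
\]
\end{theorem}
\begin{proof}
By Lemma \ref{zero} and \eqref{mu}, for large $k$ we have $L\beta_k\le\frac12$, $u_k>0$ and
\begin{equation}\label{uk}
(1-L\beta_k)^2u_k\le u_{k+1}\le(1-\ell\beta_k)u_k+L^2\beta_k^2 .
\end{equation}
If $\sum\beta_k=\infty$, then \eqref{rec} applies with any $z^*>0$, so $u_k\to0$. If $\sum\beta_k<\infty$, then \eqref{uk} shows that $u_k$ has a finite positive limit. This proves the first equivalence.

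In both cases $v_k,w_k\to0$, so
\[
\beta_k/\beta_{k-1}=\gamma_k(1+u_\infty)+\tfrac12(1-\gamma_k)+o(1).
\]
If $u_\infty=0$, then $\log(\beta_k/\beta_{k-1})\le-\frac12(1-\gamma_k)+o(1)$. An upper limit below one would then make $\sum\beta_k$ finite, which is false. If $u_\infty>0$, concavity gives
\[
\log(\beta_k/\beta_{k-1})\ge\gamma_k\log(1+u_\infty)-(1-\gamma_k)\log2+o(1).
\]
An upper limit equal to one would then make $\beta_k$ unbounded, contrary to Lemma \ref{zero}.
\end{proof}

\subsection{$n$-dimensional case}
Let $K=K(n)\to\infty$ with $K=o(n)$. We say that an event holds with high probability if its probability tends to one. We first collect the needed properties of the noise in one such event.

Fix a finite set $\Phi$ consisting of the functions $1$ and $1/\lambda$ and of some indicators of intervals, all continuous $\nu$-almost everywhere on $[\ell,L]$. Put $\zeta_k=\xi_k^T\xi_{k+1}$ and $M_k=\sum_{j<k}\zeta_j$. Let $\omega_k$ be the largest of the numbers
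\[
|\zeta_k|,\quad\frac{|g_k^T\xi_{k+1}|}{\|g_k\|},\quad\frac{|g_k^TB\xi_k|}{\|g_k\|},\quad|\xi_k^TB\xi_k-\tr(B\Sigma)|,
\]
where $B=A^j\varphi(A)$, $j=0,1,2$, $\varphi\in\Phi$, and $0/0=0$. By (ii) and independence, $\E\omega_k^2=O(1/n)$ uniformly in $k$. Also, $M_k$ is a martingale with $\E M_K^2=O(K/n)$.

Choose $\epsilon=\epsilon(n)\to0$ so slowly that $K/(n\epsilon^2)\to0$ and each of the traces $\tr(B\Sigma)$ is within $\epsilon$ of its limit. By the inequalities of Markov and Doob, the event
\[
\mathcal E=\Big\{\sum_{k\le K}\omega_k^2\le\epsilon^2,\ \ \max_{k\le K}|M_k|\le\epsilon\Big\}
\]
holds with high probability. From now on we work on $\mathcal E$ and take $n$ large. If $k<K$, $U_k$ is bounded and $\alpha_k$ is small, then \eqref{ex1} and \eqref{ex2} give $s_k^Ty_k>0$ and
\begin{equation}\label{rough}
\frac{\alpha_{k+1}^{BB1}}{\alpha_k}=1+U_k+O(\alpha_k+\epsilon),\qquad
\frac{\alpha_{k+1}^{BB2}}{\alpha_k}=\frac12+O(\alpha_k+\epsilon).
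\end{equation}

\begin{theorem}\label{freeze}
Suppose that the rule is regular and $\limsup\beta_k^{1/k}<1$. Then $\|g_K\|^2\to u_\infty>0$ in probability.
\end{theorem}
\begin{proof}
We have $u_\infty>0$ by Theorem \ref{dich}. Choose $\eta>0$ with $\sum\beta_ke^{\eta k}<\infty$. Let $\delta>0$ be small and $k$ be large. By \eqref{rough}, \eqref{beta}, \eqref{ex1} and regularity, the condition
\begin{equation}\label{near}
\alpha_k+|U_k-u_\infty|\le\delta
\end{equation}
implies $\alpha_{k+1}/\alpha_k\le e^\eta\beta_{k+1}/\beta_k$ and $|U_{k+1}-U_k|\le C\alpha_k$ for a constant $C$. Fix a large $T$ such that
\[
|u_T-u_\infty|+2(C+1)\sum_{k\ge T}\beta_ke^{\eta k}\le\delta/2 .
\]
By Proposition \ref{lln}, $\alpha_T\le2\beta_T$ and $|U_T-u_T|\le\delta/2$ with high probability. Induction then gives $\alpha_k\le2\beta_ke^{\eta k}$ and \eqref{near} for $T\le k\le K$. Since $\delta$ can be arbitrarily small, the result follows.
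\end{proof}

For the convergent rules we need finer expansions. Define
\[
\ha_k=e^{-M_k}\alpha_k,\qquad W_k=\ha_k+\tfrac23Q_k(1/\lambda)=\ha_k+\tfrac43\big(f(x_k)-\min f\big),
\]
\[
\Delta_k=\log\frac{\alpha_{k+1}^{BB1}}{\alpha_{k+1}},\qquad
\tau_k=\frac{\omega_k^2}{\epsilon},\qquad r_k=W_k^2+\epsilon W_k+\tau_k .
\]
Note that $\ha_k=(1+O(\epsilon))\alpha_k$, that $\sum_{k\le K}\tau_k\le\epsilon$, and that $W_k$ is comparable to $\alpha_k+U_k$. In the next two lemmas, the constants $c,C>0$ and those in $O(\cdot)$ depend only on $\ell$ and $L$. The first lemma shows that $W_k$ is a Lyapunov function for the whole family.

\begin{lemma}\label{lyap}
There is a constant $W^*>0$ with the following property. For any member of the family, if $k<K$ and $W_k\le W^*$, then
\begin{align}
\log(\alpha_{k+1}^{BB1}/\alpha_k)&=U_k-\bl\ha_k+\zeta_k+O(r_k),\label{e1}\\
Q_{k+1}(\varphi)-Q_k(\varphi)&=\ha_k\Big[\ha_k\!\int\!\lambda^2\varphi\,d\nu-2Q_k(\lambda\varphi)+O(r_k)\Big],\quad\varphi\in\Phi,\label{e2}\\
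W_{k+1}&\le\big(1-\tfrac\ell4\ha_k+C\tau_k\big)W_k-\tfrac14\ha_k\Delta_k.\label{e3}
\end{align}
Consequently, $W_T\le W^*/2$ implies $W_k\le2W_T$ for $T\le k\le K$.
\end{lemma}
\begin{proof}
We have $\omega_k\le\epsilon$ and $\|g_k\|\omega_k\le\epsilon U_k+\tau_k=O(r_k)$. Thus $\|\tilde g_k\|^2=1+O(W_k+\omega_k)$ and
\begin{align*}
\tilde g_k^T\tilde g_{k+1}&=U_k+g_k^T(\xi_k+\xi_{k+1})+\zeta_k-\alpha_k\tilde g_k^TA\tilde g_k\\
&=U_k-\bl\ha_k+\zeta_k+O(r_k)=O(W_k+\omega_k).
\end{align*}
By \eqref{ex2}, $\alpha_k/\alpha_{k+1}^{BB1}=1-\tilde g_k^T\tilde g_{k+1}/\|\tilde g_k\|^2$. Since $(W_k+\omega_k)^2=O(r_k)$, taking logarithms gives \eqref{e1}. The same bounds, applied to
\[
Q_{k+1}(\varphi)=Q_k(\varphi)-2\alpha_kg_k^TA\varphi(A)\tilde g_k+\alpha_k^2\tilde g_k^TA^2\varphi(A)\tilde g_k,
\]
give \eqref{e2}. By \eqref{rough}, $0\le\Delta_k\le\log3$, so $e^{-\Delta_k}\le1-\Delta_k/2$. Hence \eqref{e1} yields
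\[
\ha_{k+1}\le\ha_k\big[1+U_k-\bl\ha_k+O(r_k)\big]-\tfrac14\ha_k\Delta_k .
\]
Adding $\frac23$ times \eqref{e2} with $\varphi=1/\lambda$, we obtain
\[
W_{k+1}-W_k\le-\tfrac13\ha_k(U_k+\bl\ha_k)+O(\ha_kr_k)-\tfrac14\ha_k\Delta_k .
\]
Since $U_k+\bl\ha_k\ge\ell W_k$ and $\ha_k\le W_k$, this gives \eqref{e3} for small $W^*$. The last statement follows by induction from $\sum\tau_k\le\epsilon$.
\end{proof}

The BB method, ATC and ATC1 share the following property.

\medskip\noindent
\textbf{Property (L).} The rule is regular and $\Psi_k(x,y,z)\ge\min\{x,z\}$. That is, the step is shortened only as far as the long stepsize requires.

\medskip
In the rest of this section we assume that
\begin{equation}\label{hor}
\text{the rule is the BB method, or it has Property (L) and }K=o(\sqrt n).
\end{equation}
In the second case, $\E\sum_{k\le K}|\zeta_k|\to0$. Letting $\epsilon\to0$ slowly enough, we may then include $\sum_{k\le K}|\zeta_k|\le\epsilon$ in $\mathcal E$ and add $|\zeta_k|$ to $\tau_k$. In both cases $\sum_{k\le K}\tau_k\le2\epsilon$.

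For an interval $I$ whose indicator $1_I$ is in $\Phi$, put
\[
p_k(I)=Q_k(1_I)/\ha_k,\qquad q(I)=\int_I\lambda^2d\nu .
\]
Put also $P_k=U_k/\ha_k=p_k([\ell,L])$, $R=4L^2/\ell$ and $r_k'=\ha_k^2+\epsilon\ha_k+\tau_k$.

\begin{lemma}\label{order}
Under \eqref{hor}, the following holds with high probability. For $K^{1/2}\le k\le K$,
\begin{equation}\label{bounds}
c/k\le\ha_k\le C/k,\qquad P_k\le R,\qquad p_k(I)\ge c\,q(I).
\end{equation}
For $K^{1/2}\le k<K$, there are numbers $d_k\in[\min\{0,P_k-\bl\},\,P_k-\bl]$ and $\lambda_{I,k}\in I$ such that
\begin{align}
\log(\ha_{k+1}/\ha_k)&=\ha_kd_k+O(r_k'),\label{f1}\\
p_{k+1}(I)-p_k(I)&=\ha_k\big[q(I)-(2\lambda_{I,k}+d_k)p_k(I)\big]+O(r_k').\label{f2}
\end{align}
In particular, $K\alpha_K$ and $K\|g_K\|^2$ lie between two positive constants.
\end{lemma}
\begin{proof}
Suppose first that $W_k\le W^*$ and $P_k\le R$. Then $W_k\le(1+R/\ell)\ha_k$, so $r_k=O(r_k')$. For the BB method, \eqref{e1} is \eqref{f1} with $d_k=P_k-\bl$. Under Property (L), $\log(\alpha_{k+1}/\alpha_k)$ lies in $[\min\{0,X\},X]$, where $X$ is the left-hand side of \eqref{e1}. This gives \eqref{f1} because $|\zeta_k|\le\tau_k$. Writing $Q_k(\lambda1_I)=\lambda_{I,k}Q_k(1_I)$ and dividing \eqref{e2} by $\ha_{k+1}$, we get \eqref{f2}.

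Take $I=[\ell,L]$ in \eqref{f2}. We have $q(I)\le L^2$ and $-d_kP_k\le(\bl-P_k)^+P_k\le L^2/4$. After decreasing $W^*$, it follows that
\begin{equation}\label{P}
P_{k+1}\le(1-2\ell\ha_k)P_k+2L^2\ha_k+C\tau_k .
\end{equation}

Next we find a starting index. By Lemma \ref{zero}, $\beta_{T+1}<\beta_T$ for infinitely many $T$. For such $T$, Property (L) gives $\beta_{T+1}^{BB1}<\beta_T$, that is, $u_T<v_T\le L\beta_T(1+u_T)$. Thus $u_T\le2L\beta_T$ if $T$ is large. By Proposition \ref{lln}, we can fix $T$ such that, with high probability,
\[
W_T\le W^*/2,\qquad P_T\le3L,\qquad \ha_T\ge\beta_T/2 .
\]
Lemma \ref{lyap} gives $W_k\le W^*$ for $T\le k\le K$. By \eqref{P}, \eqref{rec} and induction, $P_k\le\max\{3L,L^2/\ell\}+2C\epsilon\le R$. Hence \eqref{f1} and \eqref{f2} hold for $T\le k<K$.

By \eqref{e3}, $V_k=W_k\exp(-C\sum_{j=T}^{k-1}\tau_j)$ satisfies $V_{k+1}\le V_ke^{-cV_k}$. So $1/V_{k+1}\ge1/V_k+c$. By \eqref{f1}, the bounded sequence $V_k'=\ha_k\exp(C\sum_{j=T}^{k-1}\tau_j)$ satisfies $V_{k+1}'\ge V_k'e^{-CV_k'}$. So $1/V_{k+1}'\le1/V_k'+O(1)$. Since $T$ is fixed, the bounds on $\ha_k$ follow for $k\ge K^{1/4}$.

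For these $k$, \eqref{f2} gives
\[
p_{k+1}(I)\ge\big(1-(2L+R)\ha_k\big)p_k(I)+\ha_k\big(q(I)-o(1)\big)-C\tau_k .
\]
The sum of $\ha_k$ over $K^{1/4}\le k<K^{1/2}$ tends to infinity. Applying \eqref{rec} to $-p_k(I)$, we get $p_k(I)\ge q(I)/(2L+R)-o(1)$ for $k\ge K^{1/2}$. This proves the last bound in \eqref{bounds}, which is trivial if $q(I)=0$.
\end{proof}

We now identify the constants. Let
\begin{equation}\label{defa}
\Lambda(\theta)=\int\frac{\lambda^2}{2\lambda-\theta}\,d\nu,\qquad
a=\sup\{\theta\in[0,2\ell):\ \theta+\Lambda(\theta)\le\bl\}.
\end{equation}
The function $\Lambda$ is continuous and increasing on $[0,2\ell)$, and $\Lambda(0)=\bl/2$. Thus $a>0$ and $a+\Lambda(a)\le\bl$, with equality if $a<2\ell$.

\begin{theorem}\label{rate}
Assume \eqref{hor}, and suppose that $\ell$ belongs to the support of $\nu$. Then, in probability,
\[
K\alpha_K\to\frac1a,\qquad K\|g_K\|^2\to\frac{\bl}{a}-1 .
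\]
\end{theorem}
\begin{proof}
The main task is to show that $P_k$ is close to $\bl-a$. Fix a small $\eta>0$ and then a small $h\in(0,\eta)$. The constants $C$ below do not depend on $\eta$, $h$ or $n$.

(i) \emph{Two functions.} Cut $[\ell,L]$ into intervals $I_1,\dots,I_N$ of length at most $h$, at points that are not atoms of $\nu$, and include their indicators in $\Phi$. Set
\[
q_i=q(I_i),\qquad\lambda_i=\inf I_i+h,\qquad\delta_i=2\lambda_i-a\ge2h,\qquad p_i^*=q_i/\delta_i .
\]
Since $0\le\lambda_i-\lambda\le h$ on $I_i$, the number $z=\bl-a-\sum p_i^*$ lies in $[0,L]$. If $a<2\ell$, then $z=\Lambda(a)-\sum p_i^*\le2h\Lambda(a)/(2\ell-a)$. So in all cases $(2\ell-a)z\le2hL$. The interval $J=[\ell,\ell+\eta]$ has $\nu(J)>0$. Put
\[
\pi_i=p_i^*+z\,\nu(I_i\cap J)/\nu(J),\qquad\text{so that }\sum\pi_i=\bl-a .
\]
Let $\psi(x,y)=x-y-y\log(x/y)\ge0$, with $\psi(x,0)=x$. For $p=(p_1,\dots,p_N)$ define $e(p)=\sum p_i-(\bl-a)$ and
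\[
G_0(p)=\sum\delta_i\psi(p_i,p_i^*),\qquad G=G_0+\tfrac12e^2,\qquad H(p)=\sum\psi(p_i,\pi_i).
\]
The function $G_0$ is convex, $\partial_iG_0=\delta_i-q_i/p_i$, and
\begin{equation}\label{G0}
G_0(\pi)\le\sum\delta_i(\pi_i-p_i^*)\le z(2\ell-a+4\eta)\le6L\eta .
\end{equation}
Let $\mathcal C=\{p:\ p_i\ge cq_i,\ \sum p_i\le R\}$, with $c$ from \eqref{bounds}. Since $q_i=0$ implies $p_i^*=\pi_i=0$, both $G$ and $H$ are smooth on this compact convex set. Moreover,
\[
\pi_i\le q_i\Big(\frac1{2h}+\frac{L}{\ell^2\nu(J)}\Big),
\]
so $\max_{\mathcal C}H=O(\log(1/h))$ for fixed $\eta$. We choose $h$ so that $h\max_{\mathcal C}H\le\eta$.

(ii) \emph{Their increments.} By Lemma \ref{order}, for $k\ge K^{1/2}$ the vector $p^k=(p_k(I_i))_i$ lies in $\mathcal C$. By \eqref{f2}, $p^{k+1}_i=p^k_i+\ha_kD^k_i+O(r_k')$, where
\[
D_i^k=-p_i^k\big[\partial_iG_0(p^k)+d_k+a+h_{i,k}\big],\qquad h_{i,k}=2(\lambda_{I_i,k}-\lambda_i)\in[-2h,0].
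\]
Write $e_k=e(p^k)=P_k-\bl+a$. Then $d_k+a\in[\min\{a,e_k\},e_k]$. Since $a\le R$ and $|e_k|\le R$, it follows that $(d_k+a)e_k\ge(a/R)e_k^2$. The convexity of $G_0$ and \eqref{G0} give
\begin{equation}\label{dH}
\nabla H(p^k)^TD^k=-\sum_i(p_i^k-\pi_i)\big[\partial_iG_0+d_k+a+h_{i,k}\big]\le-\frac aRG(p^k)+C\eta .
\end{equation}
If $G(p^k)\le a^2/2$, then $e_k\le a$ and hence $d_k+a=e_k$. In this case,
\begin{equation}\label{dG}
\nabla G(p^k)^TD^k=-\sum_ip_i^k\,\partial_iG\,(\partial_iG+h_{i,k})\le Rh^2 .
\end{equation}

(iii) \emph{The ratio $P_k$.} Let $K^{3/4}\le k\le K$. By \eqref{bounds}, there is $j_0\ge K^{1/2}$ such that
\[
1/h\le\sum_{j=j_0}^{k-1}\ha_j\le2/h .
\]
By Taylor's formula, the increments of $F\in\{G,H\}$ equal $\ha_j\nabla F(p^j)^TD^j$ up to errors $O(r_j')$, with constants that depend on the partition. These errors sum to $o(1)$ over $j_0\le j<k$, uniformly in $k$. Summing \eqref{dH} and using $0\le H\le\eta/h$, we find $j_1\in[j_0,k)$ with $G(p^{j_1})\le C\eta$. For small $\eta$, \eqref{dG} and induction then give
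\[
G(p^j)\le C\eta+2Rh+o(1)\le a^2/2,\qquad j_1\le j\le k .
\]
Therefore $|e_k|\le C\sqrt\eta$ and $d_k=e_k-a$ for all $K^{3/4}\le k\le K$.

(iv) \emph{The stepsize.} By \eqref{f1} and \eqref{bounds}, for $K^{3/4}\le k<K$,
\[
1/\ha_{k+1}-1/\ha_k=a-e_k+O(\ha_k+\epsilon+K\tau_k).
\]
Summing and using $1/\ha_k\le k/c$ at the first index, we get $|1/(K\ha_K)-a|\le C\sqrt\eta+o(1)$. Finally, $\|g_K\|^2=\ha_K(\bl-a+e_K)$ and $\alpha_K/\ha_K\to1$. Since $\eta$ can be arbitrarily small, both limits follow.
\end{proof}

For the schedule $\alpha_k=1/(\theta k)$ with $0<\theta<2\ell$, the classical asymptotic value of $k\,\E\|g_k\|^2$ is $\Lambda(\theta)/\theta$. This is the result of Chung \cite{Chung} applied in each eigendirection. For $\theta>2\ell$, the rate $1/k$ is lost. The BB method knows neither $\ell$ nor the noise level, and yet it loses at most a factor of two.

\begin{proposition}
For every $\theta\in(0,2\ell)$, we have $\bl/a-1\le2\Lambda(\theta)/\theta$.
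\end{proposition}
\begin{proof}
Suppose that $a\le\ell$. Then $\lambda^2/(2\lambda-a)\le(\lambda+a)/2$, so $\bl-a=\Lambda(a)\le(\bl+a)/2$ and $\bl/a-1\le2$. The claim follows because $\theta(2\lambda-\theta)\le\lambda^2$ gives $\Lambda(\theta)/\theta\ge1$.

Now let $a>\ell$. If $\theta\le a$, then $2\Lambda(\theta)/\theta\ge\bl/a$. If $a<\theta<2\ell$, then $\theta<2a$ and $2\Lambda(\theta)/\theta\ge\Lambda(a)/a=\bl/a-1$.
\end{proof}

For $A=\lambda I$, \eqref{defa} reads $(\lambda-a)(2\lambda-a)=\lambda^2$. Hence $a=\frac{3-\sqrt5}2\lambda$ and
\[
K\|g_K\|^2\to\frac{1+\sqrt5}{2},
\]
whereas the best schedule, which computes the sample mean, has the constant $1$.

\section{Choosing $\gamma_k$ under noise}
In this section, we go through the rules of \cite{DHL}. Table \ref{tab} summarizes the outcome.

\begin{table}[ht]
\centering
\caption{Size of $\|g_K\|^2$ for $1\ll K\ll n$. The second row assumes Gaussian white noise when $K$ is not $o(\sqrt n)$.}\label{tab}
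\begin{tabular}{ll}
\hline
Rule & $\|g_K\|^2$\\
\hline
BB & order $1/K$\\
ATC, ATC1 & order $1/K$ for $K\ll\sqrt n$; order $n^{-1/2}$ for $K\ge\sqrt n$\\
fixed $\gamma\in(0,1)$ & limit in $\big(0,\frac{1-\gamma}{2\gamma}\big)$\\
RAND & limit in $(0,0.61)$\\
$\alpha_k^P$, ATC3 & limit in $(0,1)$\\
$\alpha_k^{BB2}$, ATC2 & positive limit\\
\hline
\end{tabular}
\end{table}

\begin{proposition}\label{rules}
The rules in the last four rows of Table \ref{tab} satisfy the hypothesis of Theorem \ref{freeze}, and $u_\infty$ lies in the stated range. For RAND, this holds for almost every sequence $\{\gamma_k\}$.
\end{proposition}
\begin{proof}
Let $\rho_k(u)=\Psi_k(1,\frac12,1+u)$. It equals $\frac12(1+\gamma_k)+\gamma_ku$ for a prescribed weight, $\sqrt{(1+u)/2}$ for the geometric mean, and $1$ for a step \eqref{atc}. Since $u_k$ is bounded, \eqref{beta} gives
\begin{equation}\label{rho}
\log(\beta_{k+1}/\beta_k)=\log\rho_{k+1}(u_k)+O(\beta_k).
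\end{equation}
Let $\chi(u)$ be the mean of $\log\rho_k(u)$ over a period, or its expectation for RAND. Then $k^{-1}\log\beta_k\to\chi(u_\infty)$. For RAND, this uses the strong law at rational $u$ and the uniform Lipschitz continuity of $\log\rho_k$. In every case $\chi(0)<0$. So $u_\infty=0$ would make $\sum\beta_k$ finite, contrary to Theorem \ref{dich}. Hence $u_\infty>0$ and $\sum\beta_k<\infty$.

By \eqref{uk}, $u_k$ is eventually decreasing. Thus \eqref{rho} yields
\[
\sum_{j=2}^k\log\rho_j(u_\infty)\le\log\beta_k+O(1)\to-\infty .
\]
For a periodic rule this means $\chi(u_\infty)<0$. For RAND, let $u^*$ be the zero of the increasing function $\chi$. The sums at $u^*$ form a centered random walk, which almost surely does not tend to $-\infty$. Since each $\rho_j$ is nondecreasing, $u_\infty<u^*$, and again $\chi(u_\infty)<0$.

This proves geometric decay, and the upper bounds follow from $\chi(u_\infty)<0$. For RAND, $x=1+u^*$ solves $x\log x-x=-\frac12(1+\log2)$, which gives $u^*<0.61$.
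\end{proof}

For a fixed weight, the upper bound has the right order as $\gamma\to1$, provided that $u_1>0$.

\begin{proposition}
If $\gamma_k=\gamma<1$ for all $k$, then
\[
u_\infty\ge\min\Big\{\frac{u_1}2,\ \frac{(1-\gamma)\bl^2}{512L^2}\Big\}.
\]
\end{proposition}
\begin{proof}
Let $\delta=(1-\gamma)/2$ and $S_k=\sum_{j\ge k}\beta_j$. Let $T$ be the first index with $S_T\le1/(4L)$. For $k\ge T$ we have $\prod_{j\ge k}(1-\beta_j\lambda)^2\ge\frac12$, so $u_k\le2u_\infty$. The claim is therefore clear if $T=1$, and also if $u_\infty\ge\delta/4$. Otherwise, \eqref{beta} gives, for $k\ge T$,
\[
\beta_{k+1}/\beta_k\le\gamma(1+u_k)+\tfrac12(1-\gamma)(1+u_k)=(1-\delta)(1+u_k)\le1-\delta/2 .
\]
Thus $S_k\le2\beta_k/\delta$ for $k\ge T$, and
\[
\frac1{16L^2}<S_{T-1}^2\le2\beta_{T-1}^2+4\sum_{k\ge T}\beta_kS_k\le\frac8\delta\sum_{k\ge T-1}\beta_k^2 .
\]
On the other hand, \eqref{mu} gives $u_\infty\ge\frac12\bl^2\sum_{k\ge T-1}\beta_k^2$. The claim follows.
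\end{proof}

Finally, we show that the restriction $K=o(\sqrt n)$ in \eqref{hor} cannot be dropped. The BB method follows the fluctuations $\zeta_k$ in both directions, so that they cancel. The rule \eqref{atc} follows them only downwards.

\begin{theorem}
Let $\xi_k\sim N(0,I/n)$, let the rule be ATC or ATC1, and let $\sqrt n\le K=o(n)$. For each $\delta>0$ there is $C_\delta$ such that, for all large $n$,
\[
C_\delta^{-1}\le\sqrt n\,\|g_K\|^2\le C_\delta
\]
with probability at least $1-\delta$.
\end{theorem}
\begin{proof}
There is $t\in(0,1)$ such that, for $S=\lfloor t\sqrt n\rfloor$ and all large $n$, both $S\alpha_S$ and $SU_S$ lie between the constants of Lemma \ref{order} with probability at least $1-\delta/3$. Otherwise, a diagonal argument with $t\to0$ would give indices $S\to\infty$ with $S=o(\sqrt n)$ that violate that lemma.

We work on this event and on $\mathcal E$, with $\tau_k=\omega_k^2/\epsilon$. Constants may now depend on $t$, and all sums run over $S\le k<K$. Lemma \ref{lyap} gives $W_k=O(n^{-1/2})$ for $S\le k\le K$, which proves the upper bound. Summing \eqref{e3}, we also get
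\begin{equation}\label{sumD}
\sum\alpha_k\Delta_k=O(n^{-1/2}).
\end{equation}

Let $\mathcal N$ be the set of $k$ for which step $k+1$ is not a restart. For $k\in\mathcal N$, \eqref{rough} shows that $\alpha_{k+1}=\min\{\alpha_k,\alpha_{k+1}^{BB1}\}$. So \eqref{e1} gives $\Delta_k\ge\zeta_k-C_1n^{-1/2}-C\tau_k$ for a constant $C_1$. Let $Y_k$ be the indicator of $\zeta_k\ge(C_1+1)n^{-1/2}$. Then $Y_k\le\sqrt n(\Delta_k+C\tau_k)$, and \eqref{sumD} yields $\sum_{k\in\mathcal N}\alpha_kY_k=O(1)$.

On the whole probability space, put $\alpha_k'=\alpha_k$ if $k\in\mathcal N$, $\alpha_k\le1$ and $\|\xi_k\|\ge\frac12$, and put $\alpha_k'=0$ otherwise. Given $\xi_1,\dots,\xi_k$, the number $\alpha_k'$ is known and $\zeta_k\sim N(0,\|\xi_k\|^2/n)$. If $\alpha_k'>0$, then $Y_k=1$ with conditional probability at least a constant $p_0>0$. Hence the conditional mean of $e^{-\alpha_k'Y_k}$ is at most $e^{-p_0\alpha_k'/2}$, and
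\[
\E\exp\sum\alpha_k'(p_0/2-Y_k)\le1 .
\]
By Markov's inequality, the exponent is at most $\log(3/\delta)$ with probability at least $1-\delta/3$. On the intersection of our three events, it follows that $\sum_{k\in\mathcal N}\alpha_k=O(1)$. Restarts are not consecutive and $\alpha_{k+1}\le2\alpha_k$, so $\sum\alpha_k=O(1)$.

By \eqref{e2}, $U_{k+1}\ge(1-2L\ha_k)U_k-C\ha_kr_k$. Since $\sum\ha_k=O(1)$ and $\sum\ha_kr_k=O(n^{-1}+\epsilon n^{-1/2})$, we obtain $U_K\ge cU_S-o(n^{-1/2})$. This proves the lower bound.
\end{proof}

\section{Conclusions}
With exact gradients, the weight $\gamma_k$ affects only the speed of the family \eqref{fam}. We have shown that under independent noise in high dimension it decides convergence. The short stepsize halves a short step, and any persistent weight on it freezes the iteration. The long stepsize finds a schedule of order $1/k$ whose error is within a factor of two of the best Robbins-Monro schedule. ATC and ATC1 do the same for $k\ll\sqrt n$. The rules that resist noise are thus those built on the long stepsize. The experiments of \cite{DHL} also favor large fixed weights, and ATC1 over ATC2 and ATC3, but they use exact gradients and our results do not explain them.

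Our analysis is limited to quadratics, additive noise and $k=o(n)$, and it gives no explicit bound on the length of the initial phase. When $k$ is of order $n$, the martingale $M_k$ is no longer small, and we expect the BB stepsizes to follow a diffusion. The Lyapunov function $W_k$ involves only the stepsize and the objective value, which suggests an extension to general strongly convex functions. Both questions remain open.

\end{document}
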